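\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\eps{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Weyl Laws and Optimal Conditioning\\ for the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the eigenvalue asymptotics of the infinite differential neural tangent kernel (DNTK) for networks of any depth with a bias term and general linear PDEs on bounded Lipschitz domains in $\R^d$. For the tanh, sigmoid, softplus and SiLU activations we prove that $\log(1/\lambda_n)\sim(n/V)^{2/(3d)}$. The constant $V$ is an explicit phase-space volume, and it does not depend on the PDE operator, the boundary conditions or the loss weights. The same law, with the same constant, gives the best possible smallest eigenvalue of the kernel matrix on $n$ collocation points, and all asymptotically optimal point sets have one explicit limiting density. For the RePU activation we identify the reproducing kernel Hilbert space, prove a Weyl law whose constant does depend on the operator, and find the exact order of the smallest eigenvalue on quasi-uniform points.
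\end{abstract}
\maketitle

\section{Introduction}

A wide neural network in the kernel regime is trained at rates given by the eigenvalues of its neural tangent kernel (NTK) \cite{Jacot}. For activations of finite smoothness, the order of these eigenvalues is known on the sphere \cite{Bach,BiettiBach,ChenXu,HS} and, for ReLU, on general domains \cite{LYCL}. Much less is known for tanh, the standard activation of physics-informed neural networks (PINNs) \cite{Raissi}. On the sphere, Holzm\"uller and Sch\"olpple \cite{HS} show that the decay is faster than any polynomial. For two layers, the power series method of Murray et al.\ \cite{Murray} gives an upper bound of the form $e^{-c\sqrt k}$ in the degree $k$. Faster upper bounds hold for random features with bounded weights \cite{MingYu} or under an analyticity hypothesis on the kernel \cite{LinghuWang}. Neither assumption holds for tanh with Gaussian initialization.

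For PINNs the relevant kernel also involves the operators of the PDE \cite{WYP}. It is the differential neural tangent kernel (DNTK) of Jin and Wu; see \cite[Section 2.1]{JWsym} and the references there. Gan et al.\ \cite{Gan} find that, in most cases, a differential operator does not accelerate the eigenvalue decay, and Lyu \cite{Lyu} characterizes when two-layer kernel matrices are positive definite. The two works closest to ours are by Jin and Wu. In \cite{JWsym} they prove that the DNTK is invariant under the orthogonal group. They deduce that operators in one orbit are isospectral on the sphere, and they obtain decay rates there for three symmetric operators and shallow RePU networks. In \cite{JWspec} they bound the extreme eigenvalues of the kernel matrix for the Poisson equation and shallow bias-free RePU networks, with upper and lower bounds of different orders. These papers leave open the spectral analysis for non-symmetric operators, general boundary value problems, deep networks and other activations.

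This work carries out that analysis for networks with a bias term. For tanh and related activations, the integral operator of a linear PDE problem on $\Omega\subset\R^d$ has eigenvalues
\[
\lambda_n=\exp\Big(-(1+o(1))\,(n/V)^{\frac{2}{3d}}\Big),\qquad V=\int_\Omega v(x)\d x,
\]
where the density $v$ is computed from the network alone (Theorem \ref{T:Weyl}). Thus, at leading logarithmic order, isospectrality extends from a single group orbit to all operators, whatever their order and type. The best conditioned kernel matrices obey the same law, and their collocation points must have the density $v/V$ (Theorem \ref{T:matrix}). For RePU the decay is polynomial, and its constant involves the principal symbol of the operator (Theorem \ref{T:RePU}).

Phase-space formulas for eigenvalues go back to Widom \cite{Widom} for convolution kernels and to Birman and Solomyak \cite{BS77} for pseudodifferential operators. We reduce the RePU case to the latter theory, following the singularity of the kernel through the layers as Bietti and Bach \cite{BiettiBach} do on the sphere. Neither theory covers the tanh kernel, which is smooth and not translation invariant. Here we start from the Hermite expansion of each layer, as in \cite{Daniely,Murray}. Its $n$th term has size $e^{-c\sqrt n}$ and resembles a Gaussian of variance $1/n$. Balancing $\sqrt n$ against $|\xi|^2/n$ at frequency $\xi$ produces the power $2/3$. The main difficulty is the matching lower bound at depth. We obtain it by writing a localized plane wave as a sum of products, with one factor supplied by the last hidden layer and the other by the layers below it.

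Section \ref{S:Prelim} fixes the setting. Section \ref{S:Spectrum} states the results on the integral operator, and Section \ref{S:Matrix} those on kernel matrices. The proofs are in the appendices. We write $e_\xi(x)=e^{i\xi\cdot x}$ and normalize the Fourier transform by $u=\int\wh u(\xi)e_\xi\d\xi$. The letter $Z$ denotes a standard Gaussian variable, and $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{S:Prelim}

\subsection{The DNTK of a PDE problem}
Fix the input dimension $d\ge1$, the depth $L\ge2$ and the bias weight $\gamma>0$. We use the fully-connected network of \cite{JWsym}, in which all parameters are initialized as independent standard Gaussians. Its infinite-width kernels are $\Sigma^{(1)}(x,y)=\Theta^{(1)}(x,y)=x\cdot y+\gamma^2$ and
\begin{equation}\label{E:rec}
\begin{gathered}
\Sigma^{(\ell+1)}(x,y)=\E[\sigma(f_\ell(x))\sigma(f_\ell(y))]+\gamma^2,\qquad
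\dot\Sigma^{(\ell+1)}(x,y)=\E[\sigma'(f_\ell(x))\sigma'(f_\ell(y))],\\
\Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\dot\Sigma^{(\ell+1)}\Theta^{(\ell)},
\end{gathered}
\end{equation}
where $f_\ell$ is the centered Gaussian process with covariance $\Sigma^{(\ell)}$. A \emph{marked point} $x^\AA$ is a point together with a linear differential operator. The DNTK is
\[
\Theta(x^\AA,y^\BB)=\AA_x\BB_y\Theta^{(L)}(x,y).
\]
Differentiating \eqref{E:rec} gives the recursion for the DNTK in \cite[Section 2.1]{JWsym}; see also \cite{Gan}.

We say that $\sigma$ is of \emph{tanh type} if it is a nonzero multiple of one of
\[
\tanh t\quad(\tau=\pi/2),\qquad \frac1{1+e^{-t}},\quad \log(1+e^t),\quad \frac t{1+e^{-t}}\quad(\tau=\pi).
\]
The number $\tau$ is the distance from the real axis to the nearest complex singularity. The RePU activation of integer order $s$ is $\sigma(t)=(t)_+^s$.

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Put $\Gamma_0=\Omega$, and let $\Gamma_1,\dots,\Gamma_J$, $J\ge0$, be nonempty relatively open subsets of $\partial\Omega$ with the surface measure. On $\Gamma_j$ we are given an operator $\AA_j=\sum_{|\alpha|\le m_j}a_{j,\alpha}\partial^\alpha$ of order $m_j\le m:=m_0$, with real bounded measurable coefficients. Throughout we assume that
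\begin{equation}\label{E:nondeg}
a_{0,\alpha}\in C(\ol\Omega),\qquad \inf_{\Gamma_j}\sum_{|\alpha|=m_j}|a_{j,\alpha}|>0\quad(0\le j\le J).
\end{equation}
No ellipticity is required. The setting includes evolution equations on space-time domains and ordinary regression ($m=J=0$). Loss weights are absorbed into the coefficients. We write $a(x,\xi)=\sum_{|\alpha|=m}a_{0,\alpha}(x)\xi^\alpha$ for the principal symbol of $\AA_0$.

Fix an open ball $D\supset\ol\Omega$, and let $\HH$ be the complexified reproducing kernel Hilbert space (RKHS) of $\Theta^{(L)}$ on $D$. Define
\[
\mathcal S:\HH\to\bigoplus_{j=0}^JL^2(\Gamma_j),\qquad \mathcal Su=(\AA_ju)_j,\qquad T=\mathcal S\mathcal S^*.
\]
Then $T$ is the integral operator with the block kernel $\Theta(x^{\AA_i},y^{\AA_j})$, and the residual of the population loss evolves by $e^{-tT}$ in the kernel regime. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\NN(\lambda)=\#\{n:\lambda_n>\lambda\}$. By the min-max principle, $\NN(\lambda)$ is the largest dimension of a subspace of $\HH$ whose nonzero elements satisfy $\|\mathcal Su\|^2>\lambda\|u\|_\HH^2$.

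\subsection{The metrics of the layers}
Define the standard deviation, the correlation and the \emph{metric} of layer $\ell$ by
\[
r_\ell(x)=\Sigma^{(\ell)}(x,x)^{1/2},\qquad
\rho_\ell(x,y)=\frac{\Sigma^{(\ell)}(x,y)}{r_\ell(x)r_\ell(y)},\qquad
g_\ell(x)=\operatorname{Cov}\big(\nabla f_\ell(x)\,\big|\,f_\ell(x)\big).
\]
On the diagonal $x=y$ we have
\begin{equation}\label{E:diag}
\rho_\ell=1,\qquad\nabla_x\rho_\ell=0,\qquad-\nabla_x^2\rho_\ell=\nabla_x\nabla_y^\top\rho_\ell=g_\ell/r_\ell^2.
\end{equation}
Write $f_\ell(x)=r_\ell Z$. Then $\nabla f_\ell(x)-Z\nabla r_\ell$ is independent of $Z$ and has covariance $g_\ell$. This gives the recursion
\begin{equation}\label{E:metric}
\begin{gathered}
r_1^2=|x|^2+\gamma^2,\qquad g_1=I_d-xx^\top/r_1^2,\qquad r_{\ell+1}^2=\gamma^2+\E[\sigma^2],\\
g_{\ell+1}=\E[\sigma'^2]\,g_\ell+\Big(\E[Z^2\sigma'^2]-r_{\ell+1}^{-2}\,\E[Z\sigma\sigma']^2\Big)\nabla r_\ell\nabla r_\ell^\top,
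\end{gathered}
\end{equation}
with $\sigma$ and $\sigma'$ evaluated at $r_\ell Z$. The last bracket is nonnegative by the Cauchy--Schwarz inequality, so every $g_\ell(x)$ is positive definite. We set $|\xi|_{\ell,x}=(\xi^\top g_\ell(x)^{-1}\xi)^{1/2}$. The orthogonal symmetry of \cite{JWsym} appears here as $g_\ell(Ox)=Og_\ell(x)O^\top$ for orthogonal matrices $O$.

\section{Spectrum of DNTK}\label{S:Spectrum}

For an activation of tanh type, define
\begin{equation}\label{E:symbol}
h_\ell(x,\xi)=3\Big(\frac{\tau^2|\xi|_{\ell,x}^2}{2}\Big)^{1/3},\qquad
H_L(x,\xi)=\min_{\xi_1+\dots+\xi_{L-1}=\xi}\ \sum_{\ell=1}^{L-1}h_\ell(x,\xi_\ell).
\end{equation}
One can read $h_\ell(x,\xi)$ as the cost of producing the frequency $\xi$ near $x$ in the $\ell$th hidden layer. The network divides a frequency among its layers in the cheapest way. Put
\[
v(x)=(2\pi)^{-d}\big|\{\xi\in\R^d:H_L(x,\xi)\le1\}\big|,\qquad v(E)=\int_Ev(x)\d x,\qquad V=v(\Omega).
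\]
The density $v$ is positive, continuous and radial.

\begin{theorem}\label{T:Weyl}
Let $\sigma$ be of tanh type. For every depth $L\ge2$ and all operators satisfying \eqref{E:nondeg},
\[
\NN(\lambda)\sim V\Big(\log\frac1\lambda\Big)^{3d/2}\quad(\lambda\to0),
\qquad\text{that is,}\qquad
\log\frac1{\lambda_n}\sim\Big(\frac nV\Big)^{\frac2{3d}}\quad(n\to\infty).
\]
\end{theorem}

The theorem rests on a two-sided description of the RKHS. Let $\GG$ be the Gevrey class of real, compactly supported functions $\chi$ such that $|\partial^\alpha\chi|\le C^{|\alpha|+1}\alpha!^{10/9}$ for some $C$ and all $\alpha$. Let $\GG(U)$ consist of those supported in $U$. This class contains cutoff functions and partitions of unity, and it is stable under multiplication by analytic functions and under analytic changes of variables \cite[Section 1.4]{Rodino}.

\begin{theorem}\label{T:RKHS}
Let $\sigma$ be of tanh type, $x_*\in D$ and $\eps\in(0,1)$. There is a ball $U\subset D$ centered at $x_*$ with the following property. For each $\chi\in\GG(U)$ there is $C$ such that, for all $u\in\HH$ and $\xi\in\R^d$,
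\begin{align}
|\wh{\chi u}(\xi)|&\le Ce^{-(1-\eps)H_L(x_*,\xi)/2}\,\|u\|_\HH,\label{E:upper}\\
\|\chi e_\xi\|_\HH&\le Ce^{(1+\eps)H_L(x_*,\xi)/2}.\label{E:lower}
\end{align}
\end{theorem}

\begin{remark}
For two layers, with $B^d$ the unit ball,
\begin{equation}\label{E:v2}
v(x)=\frac{|B^d|}{(54\pi^2\tau^2)^{d/2}}\,\frac{\gamma}{\sqrt{|x|^2+\gamma^2}}.
\end{equation}
Since $H_{L+1}\le H_L$, the constant $V$ is nondecreasing in the depth, while the exponent $2/(3d)$ stays fixed. By \eqref{E:lower}, $\HH$ contains nonzero functions of compact support. So the kernel is not real analytic, although the activation is.
\end{remark}

\begin{remark}
By time $t$ the kernel flow has damped $\NN(1/t)\sim V(\log t)^{3d/2}$ eigenmodes of the residual by more than a factor $e$. This count is unchanged by fixed reweightings of the loss, and by composing the equation with a differential operator, as long as \eqref{E:nondeg} is preserved.
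\end{remark}

For RePU the operator does enter the leading term. With $c_{d,s}=2^{s+d-2}\pi^{(d-3)/2}(s!)^2\,\Gamma(s+\frac{d-1}2)$, define
\begin{equation}\label{E:p}
p_L(x,\xi)=c_{d,s}\sum_{\ell=1}^{L-1}
\frac{\Theta^{(\ell)}(x,x)\prod_{i=\ell+2}^{L}\dot\Sigma^{(i)}(x,x)}{r_\ell(x)\sqrt{\det g_\ell(x)}}\;|\xi|_{\ell,x}^{-(d+2s-1)}.
\end{equation}

\begin{theorem}\label{T:RePU}
Let $\sigma(t)=(t)_+^s$ with $s\ge m+1$, and let $L\ge2$.
\begin{itemize}
\item[(i)] $\HH$ is the Sobolev space $H^{s+(d-1)/2}(D)$, with an equivalent norm.
\item[(ii)] With $\nu=2(s-m)-1$,
\[
\lambda_n\sim\Big(\frac Wn\Big)^{1+\nu/d},\qquad
W=(2\pi)^{-d}\big|\{(x,\xi)\in\Omega\times\R^d:a(x,\xi)^2p_L(x,\xi)>1\}\big|.
\]
\end{itemize}
\end{theorem}

\section{Implications for kernel matrices}\label{S:Matrix}

A \emph{collocation set} $X$ consists of $N$ distinct points $x_i\in\Gamma_{j(i)}$, each marked by the corresponding operator $\AA_{j(i)}$. Let $\Theta(X)$ be the $N\times N$ matrix of the DNTK on these marked points. The \emph{separation} of $X$ is $q=\min\{1,\min_{i\ne k}|x_i-x_k|\}$, and its \emph{empirical measure} is $N^{-1}\sum_i\delta_{x_i}$.

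\begin{theorem}\label{T:matrix}
Let $\sigma$ be of tanh type and $L\ge2$.
\begin{itemize}
\item[(i)] Every collocation set satisfies $\lambda_{\min}(\Theta(X))\ge\exp(-Cq^{-2/3})$, with $C$ independent of $X$.
\item[(ii)] Let $X_N$ have $N$ points, with $N\to\infty$ along some sequence, and let the empirical measures converge weakly to $\varpi$. Then
\[
\liminf_{N}\ N^{-\frac2{3d}}\log\frac1{\lambda_{\min}(\Theta(X_N))}\ \ge\ \Big\|\frac{\mathrm d\varpi}{v\d x}\Big\|_{L^\infty}^{\frac2{3d}},
\]
where the right side is infinite if $\varpi$ is not absolutely continuous.
\item[(iii)] The best possible smallest eigenvalue is
\[
\sup_{|X|=N}\lambda_{\min}(\Theta(X))=\exp\Big(-(1+o(1))(N/V)^{\frac2{3d}}\Big).
\]
This rate can still be attained if the boundary points are prescribed, provided their separation $q_N$ satisfies $N^{1/d}q_N\to\infty$. Along every sequence that attains the rate, the empirical measures converge weakly to $V^{-1}v(x)\d x$ on $\Omega$.
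\end{itemize}
\end{theorem}

\begin{remark}
Since $c\le\lambda_{\max}(\Theta(X))\le CN$, the theorem applies equally to the condition number. Whenever $q\ge cN^{-1/d}$, parts (i) and (iii) show that its logarithm has the exact order $N^{2/(3d)}$. The density that is best for conditioning does not depend on the PDE. For two layers it is proportional to $(|x|^2+\gamma^2)^{-1/2}$ by \eqref{E:v2}, so uniform sampling has a strictly larger constant in the exponent.
\end{remark}

For $d\ge2$, call a family of collocation sets \emph{quasi-uniform} if $X$ has at least $cq^{-d}$ interior points and at least $cq^{1-d}$ points marked by each boundary operator.

\begin{corollary}\label{C:RePU}
Let $\sigma(t)=(t)_+^s$ with $s\ge m+1$, and let $L\ge2$. Every collocation set satisfies
\[
\Theta(X)\succeq c\operatorname{diag}\big(q^{2(s-m_{j(i)})-1}\big)_{i=1}^N.
\]
For $d\ge2$ and quasi-uniform sets, $\lambda_{\min}(\Theta(X))\asymp q^{2(s-\min_jm_j)-1}$.
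\end{corollary}

For the Poisson equation with Dirichlet data this gives $\lambda_{\min}\asymp q^{2s-1}$ at every depth, a value set by the boundary rows. Multiplying the boundary operator by $q^{-2}$ raises it to the order $q^{2s-5}$. The bounds of \cite{JWspec} concern $\gamma=0$, which we do not treat.

\section{Conclusion}

We have obtained the leading spectral asymptotics of the DNTK for deep networks and general linear PDE problems, together with the optimal conditioning of the kernel matrices. For both classes of activations the answer is expressed through the layer metrics \eqref{E:metric}.

Several questions remain. First, the results for tanh are logarithmic asymptotics, and it is open at which lower order the operator first appears. Second, our estimates are for fixed $d$, $L$ and $\gamma$, and are not uniform in them. Finally, all statements concern the infinite-width kernel. It would be useful to know how many eigenvalues of a network of given width follow these laws.

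\appendix

\section{Proofs in Section \ref{S:Spectrum}}

We write $\|\cdot\|_K$ for the RKHS norm of a kernel $K$, and $K\succeq K'$ if $K-K'$ is positive semidefinite. We use the following facts from \cite{Aronszajn}. If $K\succeq K'$, then $\|u\|_K\le\|u\|_{K'}$. Multiplication by a positive semidefinite kernel preserves this order, and $\|uu'\|_{KK'}\le\|u\|_K\|u'\|_{K'}$. Finally, $\|u\|_K$ is the supremum of $|\mu(u)|$ over finite combinations $\mu$ of point evaluations with dual norm at most one. In particular, Minkowski's inequality holds for pointwise integrals of functions.

\subsection{Auxiliary lemmas}
Until Section \ref{S:proofRePU}, $\sigma$ is of tanh type. Let $b_n(r)=\E[\sigma(rZ)\mathrm{He}_n(Z)]/\sqrt{n!}$ be the Hermite coefficients of $\sigma(r\,\cdot)$. Those of $\sigma'(r\,\cdot)$ are $\sqrt{n+1}\,b_{n+1}(r)/r$. Put $j_\sigma=1$ for tanh and sigmoid, and $j_\sigma=2$ for softplus and SiLU. The decay rate in the next lemma is the one given by Hille's theory \cite{Hille}. We need it from both sides and for complex $r$.

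\begin{lemma}\label{L:Hermite}
For $r_*>0$ and $\kappa>0$ there is a complex disc about $r_*$ on which all $b_n$ are holomorphic and
\[
|b_n(r)|\le Ce^{-(1-\kappa)\tau\sqrt n/r_*}\ \text{ for all }n,\qquad
|b_n(r)|\ge e^{-(1+\kappa)\tau\sqrt n/r_*}\ \text{ for all large }n\equiv j_\sigma\bmod2.
\]
\end{lemma}

\begin{proof}
The function $\sigma$ is holomorphic near the double sector $|\im t|\le|\re t|$ and grows at most linearly on it. So $b_n$ is holomorphic for $|\arg r|<\pi/4$. With $j=j_\sigma$ we have $\sigma^{(j)}(t)=\int_\R e^{i\omega t}p(\omega)\d\omega$. Up to a constant factor, $p(\omega)=\omega/\sinh\tau\omega$ for the first three activations, and $p(\omega)=\omega^2\cosh\tau\omega/\sinh^2\tau\omega$ for SiLU. For $n\ge j$ and $r>0$,
\[
\sqrt{n!}\,b_n(r)=r^n\E[\sigma^{(n)}(rZ)]=r^{j-1}\int_\R(it)^{n-j}e^{-t^2/2}p(t/r)\d t.
\]
This vanishes if $n-j$ is odd. Otherwise $b_n(r)=\pm c_nr^{j-1}\E[p(X_n/r)]$, where $X_n$ has the chi distribution with $n-j+1$ degrees of freedom, and $c_n\asymp n^{-j/2-1/4}$ by Stirling's formula. This identity extends to $|\arg r|<\pi/4$.

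In that sector $p(\omega)\sim c'\omega^ke^{-\tau\omega}$ at infinity, with $c'\ne0$ and $k\in\{1,2\}$, and $|p(\omega)|\le C(1+|\omega|)^ke^{-\tau\re\omega}$. The variables $X_n-\sqrt n$ are uniformly sub-Gaussian and converge in law to $Z/\sqrt2$. Hence, locally uniformly in $r$,
\[
\E[p(X_n/r)]\sim c'(\sqrt n/r)^ke^{-\tau\sqrt n/r}e^{\tau^2/(4r^2)}.
\]
Thus $\log|b_n(r)|=-\tau\sqrt n\,\re(1/r)+O(\log n)$ for large $n\equiv j\bmod 2$, which gives both bounds.
\end{proof}

Mehler's formula reads
\begin{equation}\label{E:Mehler}
\Sigma^{(\ell+1)}(x,y)=\gamma^2+\sum_{n\ge0}b_n(r_\ell(x))\,b_n(r_\ell(y))\,\rho_\ell(x,y)^n,
\end{equation}
and $\dot\Sigma^{(\ell+1)}$ has the analogous expansion. Every summand is a positive semidefinite kernel. By Lemma \ref{L:Hermite}, termwise differentiation and induction, each $r_\ell$ is real analytic and all the kernels in \eqref{E:rec} are $C^\infty$.

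A \emph{weight} is a continuous, even, subadditive function $w$ on $\R^d$ that is homogeneous of degree $2/3$ and positive away from $0$. The functions $h_\ell(x,\cdot)$ and $H_\ell(x,\cdot)$ are weights. Put $\|u\|_w=\int|\wh u|e^{w}\d\xi$. Subadditivity gives
\[
\|uu'\|_w\le\|u\|_w\|u'\|_w,\qquad\|ue_\xi\|_w\le e^{w(\xi)}\|u\|_w.
\]

\begin{lemma}\label{L:Fourier}
Fix $\chi\in\GG$, a complex neighborhood $\mathcal O$ of $\supp\chi$, a weight $w$ and $\kappa>0$.
\begin{itemize}
\item[(i)] There are $c,C$, depending only on $\chi$, with the following property. If $\eta\in\R^d$, $|\eta|\le c(1+|\xi|)^{-1/10}$, and $u$ is holomorphic near $S=\{x+t\eta:x\in\supp\chi,\ t\in\mathbb C,\ |t|\le1\}$, then
\[
|\wh{\chi u}(\xi)|\le C(1+|\xi|)^{1/2}e^{-|\eta\cdot\xi|}\sup_S|u|.
\]
\item[(ii)] Let $u$ be holomorphic on $\mathcal O$ with $|u(x)|\le Me^{\Lambda|\im x|}$, $\Lambda\ge0$. Then $|\wh{\chi u}(\xi)|\le CMe^{-c|\xi|^{9/10}}$ for $|\xi|\ge(1+\kappa)\Lambda$, and $\|\chi u\|_w\le CMe^{C\Lambda^{2/3}}$.
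\item[(iii)] Let $y\in\R^d$, $0<\delta\le1$, and let $u$ be holomorphic on $y+\delta\mathcal O$ with $|u|\le M$. Then $\|\chi((\cdot-y)/\delta)\,u\|_w\le CM\exp(C\delta^{-18/7})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k=\lfloor|\eta\cdot\xi|\rfloor$. The Leibniz rule and Cauchy's estimates give
\[
|(\eta\cdot\nabla)^k(\chi u)|\le Ck!\sup_S|u|\sum_{i=0}^k(C|\eta|)^i\,i!^{1/9}.
\]
Since $|\eta|k^{1/9}\le c^{10/9}$, the sum is at most $2$ when $c$ is small. Integrating by parts $k$ times and using Stirling's formula proves (i).

For (ii), take $\eta=c(1+|\xi|)^{-1/10}\xi/|\xi|$ when $|\xi|\ge(1+\kappa)\Lambda$, and use $|\wh{\chi u}|\le CM$ for the other $\xi$.

For (iii), rescale and apply (ii) with $\Lambda=0$. The norm is at most $CM\int\exp(C\delta^{-2/3}|\xi|^{2/3}-c|\xi|^{9/10})\d\xi$. It remains to use $A|\xi|^{2/3}-\frac c2|\xi|^{9/10}\le CA^{27/7}$ with $A=C\delta^{-2/3}$.
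\end{proof}

The correlations $\rho_\ell$ need not be analytic for $\ell\ge2$. The next lemma lets us replace them by entire functions.

\begin{lemma}\label{L:split}
Let $w$ be a weight and $\theta>1$. Let $F=(F_0,\dots,F_k)$ be real functions with $\|F_i\|_{\theta w}\le B$. Define $F^\flat$ by restricting $\wh F$ to $|\xi|\le n^{1/10}$. The following hold for $n\ge n_0$, where $n_0$ and $C$ depend only on $w,\theta,B$.
\begin{itemize}
\item[(i)] Each $F_i^\flat$ is entire and real on $\R^d$. Its derivatives of order at most $4$ are bounded by $C$ on $|\im x|\le n^{-1/10}$, and $\|F_i-F_i^\flat\|_{C^4(\R^d)}\le1/n$.
\item[(ii)] Let $\chi\in\GG$. If $G(x,\cdot)$ is holomorphic near $\{F^\flat(x)+\zeta:|\zeta_i|\le1/n\}$ for each $x\in\supp\chi$, then
\[
\|\chi\,G(\cdot,F)\|_w\le2^{k+1}\sup_{|\zeta_i|=1/n}\|\chi\,G(\cdot,F^\flat+\zeta)\|_w.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $F^\sharp=F-F^\flat$. Both $\|F_i^\sharp\|_w$ and $\|F_i^\sharp\|_{C^4}$ are at most $C\exp(-cn^{1/15})$, which is at most $1/(2n)$ for large $n$. The bounds on $F^\flat$ follow from $|e^{i\xi\cdot x}|\le e$ on the stated range. For (ii), Cauchy's formula gives
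\[
G(x,F(x))=(2\pi i)^{-k-1}\oint_{|\zeta_i|=1/n}G(x,F^\flat(x)+\zeta)\prod_i\frac{\mathrm d\zeta_i}{\zeta_i-F_i^\sharp(x)}.
\]
By the geometric series, multiplication by $(\zeta_i-F_i^\sharp)^{-1}$ has norm at most $2n$ for $\|\cdot\|_w$.
\end{proof}

\begin{lemma}\label{L:sphere}
Let $P$ be a polynomial on $\R^{d+1}$ of degree at most $k\le n$, with $P(-z)=(-1)^nP(z)$. The homogeneous polynomial of degree $n$ that equals $P$ on $\Sph^d$ has norm at most
\[
Cn^{d}\exp\Big(\frac{k^2}{4n}+\frac{k^4}{n^3}\Big)\sup_{\Sph^d}|P|
\]
in the RKHS of the kernel $(z\cdot\tilde z)^n$.
\end{lemma}

\begin{proof}
Use the uniform probability measure on $\Sph^d$. By the Funk--Hecke and Rodrigues formulas \cite[Theorems 2.22 and 2.23]{AH}, the eigenvalue of the kernel on spherical harmonics of degree $l=n-2i$ is
\[
2^{-n}\binom ni\frac{\Gamma(\frac{d+1}2)\,(n-i)!}{\Gamma(n-i+\frac{d+1}2)}\ \ge\ cn^{-d}\exp\Big(-\frac{l^2}{2n}-\frac{l^4}{n^3}\Big).
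\]
Here we used the entropy bound $2^{-n}\binom ni\ge(n+1)^{-1}\exp\big(-n\sum_{j\ge1}\frac{(l/n)^{2j}}{2j(2j-1)}\big)$. Only degrees $l\le k$ of this form occur in $P$, and the claim follows from Mercer's description of the norm.
\end{proof}

\subsection{Proof of Theorem \ref{T:RKHS}}
We allow any $x_*\in\R^d$ and drop it from $h_\ell$, $H_\ell$ and $|\xi|_{\ell,x_*}$. The balls $U,U_0$ are centered at $x_*$, and $2U$ is the ball with twice the radius of $U$. When passing from layer $\ell$ to layer $\ell+1$ we write $r=r_\ell$, $r_*=r(x_*)$, $\rho=\rho_\ell$ and $g=g_\ell(x_*)$.

\medskip\noindent\underline{Step 1. The upper bound.}
We show by induction that for each $\ell\ge2$ and $\eps\in(0,1)$ there is $U$ such that
\begin{equation}\label{E:sections}
\sup_{y\in U}\|\chi K(\cdot,y)\|_{(1-\eps)H_\ell}<\infty
\qquad\text{for }\chi\in\GG(U),\quad K\in\{\Sigma^{(\ell)},\dot\Sigma^{(\ell)},\Theta^{(\ell)}\}.
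\end{equation}
We prove this for $\ell+1$, where $\ell\ge1$. Put $w=(1-\eps)H_{\ell+1}$ and $\theta=(1-\eps/2)/(1-\eps)$. There are a ball $U_0$ and $\chi_0\in\GG$, equal to $1$ on $U_0$, such that $F=\chi_0\rho(\cdot,y)$ is bounded in $\|\cdot\|_{\theta w}$ uniformly in $y\in U_0$. For $\ell=1$ this follows from Lemma \ref{L:Fourier}(ii). For $\ell\ge2$ it follows from the induction hypothesis with $\eps/2$, since $H_{\ell+1}\le H_\ell$.

Fix $0<\kappa<\eps/2$. Let $U$ be small and $n$ large. Take $x\in2U$, $y\in U$, a real vector $\eta$ with $|\eta|\le n^{-1/10}$, and $|\zeta|=1/n$. Taylor's formula, Lemma \ref{L:split}(i), the bound $|\rho|\le1$ and \eqref{E:diag} give
\begin{align*}
|F^\flat(x+i\eta)+\zeta|^2
&=F(x)^2+(\eta\cdot\nabla F(x))^2-F(x)\,\eta^\top\nabla^2F(x)\,\eta+O(|\eta|^3+1/n)\\
&\le1+(1+\kappa)\,\eta^\top g\eta/r_*^2+C/n.
\end{align*}
Put $\bar n=n/r_*^2$ and $u_n(x)=b_n(r(x))b_n(r(y))(F^\flat(x)+\zeta)^n$. By Lemma \ref{L:Hermite},
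\[
|u_n(x+i\eta)|\le C\exp\Big(-2(1-\kappa)\tau\sqrt{\bar n}+\tfrac12(1+\kappa)\bar n\,\eta^\top g\eta\Big).
\]
Given $\xi$, choose $\eta=tg^{-1}\xi/((1+\kappa)\bar n)$ with the largest $t\le1$ such that $|\eta|\le\min\{n^{-1/10},c(1+|\xi|)^{-1/10}\}$. The quadratic term above is then at most $\eta\cdot\xi/2$, and Lemma \ref{L:Fourier}(i) yields
\[
|\wh{\chi u_n}(\xi)|\le C(1+|\xi|)^{1/2}\,e^{-2\kappa\tau\sqrt{\bar n}}\,e^{-I},\qquad
I=2(1-2\kappa)\tau\sqrt{\bar n}+\eta\cdot\xi/2.
\]
If $t=1$, the inequality of arithmetic and geometric means gives
\[
I\ge(1-2\kappa)\Big(\tau\sqrt{\bar n}+\tau\sqrt{\bar n}+\frac{|\xi|_\ell^2}{2\bar n}\Big)\ge(1-2\kappa)h_\ell(\xi).
\]
If $t<1$, then either $|\eta|=c(1+|\xi|)^{-1/10}$, or $|\eta|=n^{-1/10}\le C|\xi|/n$ and hence $|\eta|\ge c|\xi|^{-1/9}$. Since $\eta\cdot\xi\ge c|\eta||\xi|$, in both cases $I\ge c|\xi|^{8/9}-C\ge h_\ell(\xi)-C$.

As $w\le(1-\eps)h_\ell$, we obtain $\|\chi u_n\|_w\le Ce^{-2\kappa\tau\sqrt{\bar n}}$. By Lemma \ref{L:split}(ii), the same bound holds for $\chi$ times the $n$th term of \eqref{E:Mehler}, and these bounds are summable. The finitely many terms with small $n$ are bounded because $\|\cdot\|_w$ is submultiplicative. This proves \eqref{E:sections} for $\Sigma^{(\ell+1)}$. The argument for $\dot\Sigma^{(\ell+1)}$ is the same. The claim for $\Theta^{(\ell+1)}$ follows from \eqref{E:rec} and submultiplicativity.

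Now write $\chi K=\chi\cdot\tilde\chi K$, with $\tilde\chi\in\GG(U)$ equal to $1$ on $\supp\chi$. Since $|\wh\chi|e^{H_\ell}$ is bounded, \eqref{E:sections} implies
\begin{equation}\label{E:pointwise}
\big|\wh{\chi K(\cdot,y)}(\xi)\big|\le Ce^{-(1-\eps)H_\ell(\xi)},\qquad y\in U.
\end{equation}
The functional $u\mapsto\wh{\chi u}(\xi)$ on $\HH$ has the squared norm $(2\pi)^{-2d}\iint\chi(x)\chi(y)\Theta^{(L)}(x,y)e^{-i\xi\cdot(x-y)}\d x\d y$. Hence \eqref{E:pointwise} proves \eqref{E:upper}.

We record one more consequence. The Fourier transform in \eqref{E:pointwise} has third derivatives in $y$ that are bounded uniformly in $\xi$. A central difference with step $ce^{-(1-\eps)H_\ell(\xi)/3}$ therefore bounds its first derivatives in $y$ by $Ce^{-\frac23(1-\eps)H_\ell(\xi)}$ on a smaller ball. Taking $\eps=1/100$, we find for each $\ell\ge2$ a ball $U_0$ and $\chi_0\in\GG$, equal to $1$ on $U_0$, such that
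\begin{equation}\label{E:jets}
\sup_{y\in U_0}\Big(\|\chi_0\,\rho_\ell(\cdot,y)\|_{0.65H_\ell}+\|\chi_0\nabla_y\rho_\ell(\cdot,y)\|_{0.65H_\ell}\Big)<\infty.
\end{equation}
What matters below is that $0.65>1/2$.

\medskip\noindent\underline{Step 2. The lower bound for two layers.}
All RKHS norms are now taken on $D$. Since $\Theta^{(L)}\succeq\Sigma^{(L)}$, it suffices to show that for each $\ell\ge2$ and $\eps>0$ there is $U$ such that
\begin{equation}\label{E:claim}
\|\chi e_\xi\|_{\Sigma^{(\ell)}}\le Ce^{(1+\eps)H_\ell(\xi)/2}\qquad\text{for }\chi\in\GG(U),\quad\xi\in\R^d.
\end{equation}
Fix $\kappa\in(0,1/5]$ and a large constant $R_0$. To a frequency $\xi$ in layer $\ell$ we attach $R=\max\{r_*|\xi|_\ell,R_0\}$ and an integer $n\equiv j_\sigma\bmod2$ within distance $1$ of $(r_*R^2/(2\tau))^{2/3}$. Then
\begin{equation}\label{E:balance}
n\asymp R^{4/3},\qquad\frac{\tau\sqrt n}{r_*}+\frac{R^2}{4n}\le\frac{h_\ell(\xi)}2+C(R_0).
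\end{equation}
Put $M=e^{(1+\kappa)\tau\sqrt n/r_*}$. By Lemma \ref{L:Hermite}, $|1/b_n(r(x))|\le M$ on a fixed complex neighborhood of $x_*$.

Now let $\ell=1$. Then $\rho(x,y)=\bar x\cdot\bar y$, where $\bar x=(x,\gamma)/r(x)$ lies in the open upper hemisphere of $\Sph^d$. Choose orthonormal coordinates $z=(z_0,z')\in\R\times\R^d$ in which $\bar x_*=(1,0)$, and write $\bar x=(Y_0(x),Y(x))$. By \eqref{E:diag}, the analytic map $Y$ has a local inverse $\Psi$ with $\Psi(0)=x_*$, and its Jacobian satisfies $|\Psi'(0)^\top\xi|=r_*|\xi|_1\le R$. Hence $|\im\xi\cdot\Psi(z')|\le(1+\kappa)R|\im z'|$ on a small complex ball about $0$.

For small $U$ and $\chi\in\GG(U)$, define
\[
\phi_0=\Big(\frac{\chi e_\xi}{b_n\circ r}\Big)\circ\Psi,\qquad\phi_1(z')=\frac{\phi_0(z')}{\sqrt{1-|z'|^2}},
\]
both extended by zero outside $Y(U)$. On the sphere, $\phi(z)=\frac12(\phi_0(z')+z_0\phi_1(z'))$ equals $\phi_0(z')$ for $z_0>0$ and vanishes for $z_0\le0$. It is thus supported in the image of $U$, so $\phi(-\bar x)=0$ for every $x\in\R^d$. Applying Fourier inversion to $\phi(z)+(-1)^n\phi(-z)$ gives, on all of $\R^d$,
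\begin{equation}\label{E:repr}
\chi e_\xi=(b_n\circ r)\int_{\R^d}\big(\beta_0(\omega)+Y_0\,\beta_1(\omega)\big)e^{i\omega\cdot Y}\d\omega,\qquad
\beta_k(\omega)=\tfrac12\big(\wh\phi_k(\omega)+(-1)^{n+k}\wh\phi_k(-\omega)\big).
\end{equation}
We have $|\beta_k|\le CM$. By Lemma \ref{L:Fourier}(ii), also $|\beta_k(\omega)|\le CMe^{-c|\omega|^{9/10}}$ for $|\omega|\ge R':=(1+\kappa)^2R$.

In \eqref{E:repr} we discard the range $|\omega|>R'$. For $|\omega|\le R'$ we replace $e^{i|\omega|t}$, $t=\omega\cdot Y/|\omega|$, by its Chebyshev partial sum of degree $\lfloor(1+\kappa)^3R\rfloor$. For every $b>0$, the $k$th Chebyshev coefficient is at most $2\exp(|\omega|\sinh b-kb)$. Choosing $b$ with $\sinh b<(1+\kappa)b$ shows that the truncation error is at most $Ce^{-cR}$ on a fixed complex neighborhood of $[-1,1]$. This gives
\[
\chi e_\xi=u_\xi+E_\xi\quad\text{on }D,\qquad u_\xi(x)=b_n(r(x))P(\bar x).
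\]
Here $P$ is a polynomial with the parity of $n$, of degree at most $(1+\kappa)^3R+1$, and bounded by $CMR^d$ on $\Sph^d$. By \eqref{E:Mehler}, Lemma \ref{L:sphere} and \eqref{E:balance},
\begin{equation}\label{E:main2}
\|u_\xi\|_{\Sigma^{(2)}}\le CMR^Ce^{(1+\kappa)^6R^2/(4n)}\le C(R_0)\,e^{(1+\kappa)^7h_1(\xi)/2}.
\end{equation}

We extend $E_\xi$ to $\R^d$ as $\chi_D(\chi e_\xi-u_\xi)$, for a fixed $\chi_D\in\GG$ equal to $1$ on $D$. The functions $b_n\circ r$ are uniformly bounded on a complex neighborhood of $\supp\chi_D$. So Lemma \ref{L:Fourier}(ii) gives, for every weight $w$,
\[
\|E_\xi\|_w\le CMR^de^{-cR}+CM\int_{|\omega|>R'}e^{C|\omega|^{2/3}-c|\omega|^{9/10}}\d\omega.
\]
Since $\log M=O(R^{2/3})$, it follows that $\sup_\xi\|E_\xi\|_w\to0$ as $R_0\to\infty$.

It remains to show that $E_\xi$ lies in the RKHS. Cover $\ol D$ by finitely many balls of the above kind, and sum over a partition of unity in $\GG$. We obtain $e_\xi=\tilde u_\xi+\tilde E_\xi$ on $D$, with $\|\tilde u_\xi\|_{\Sigma^{(2)}}\le C(R_0)e^{w_0(\xi)}$ for a weight $w_0=C_0|\xi|^{2/3}$ that is independent of $R_0$. Fix $R_0$ so large that $\|\tilde E_\xi\|_{w_0}\le1/2$ for all $\xi$.

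Let $\mu$ be a finite combination of point evaluations on $D$ with dual norm at most one. The number $S=\sup_\xi|\mu(e_\xi)|e^{-w_0(\xi)}$ is finite, and $|\mu(u)|\le S\|u\|_{w_0}$ for all $u$. The decomposition of $e_\xi$ gives $S\le C+S/2$. Therefore $\|u\|_{\Sigma^{(2)}}\le2C\|u\|_{w_0}$ for all $u$. In particular $\|E_\xi\|_{\Sigma^{(2)}}\le C$. Together with \eqref{E:main2} for small $\kappa$, and since $H_2=h_1$, this proves \eqref{E:claim} for $\Sigma^{(2)}$.

\medskip\noindent\underline{Step 3. The lower bound at depth.}
Assume \eqref{E:claim} for some $\ell\ge2$. Write $\xi=\xi'+\xi''$ with $H_{\ell+1}(\xi)=H_\ell(\xi')+h_\ell(\xi'')$. Attach $R$, $n$ and $M$ to the frequency $\xi''$ in layer $\ell$ as in Step 2, and put $\delta=R^{-1/5}$. Take $U$ small and $R_0$ large. For $y\in2U$ let $\bar g=g_\ell(y)/r(y)^2$ and
\[
F_y(x)=\big(\rho(x,y),\ \bar g^{-1/2}\nabla_y\rho(x,y)\big)\in\R^{d+1}.
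\]
By \eqref{E:diag}, the components of $F_y$ are orthonormal in the RKHS of $\rho$. Hence $\rho(x,\tilde x)\succeq F_y(x)\cdot F_y(\tilde x)$, and in particular $|F_y|\le1$. Again by \eqref{E:diag}, uniformly in $y$,
\begin{equation}\label{E:taylor}
F_y(y+\eta)=\big(1-\tfrac12\eta^\top\bar g\eta+O(|\eta|^3),\ \bar g^{1/2}\eta+O(|\eta|^2)\big),\qquad
|F_y(y+\eta)|^2=1+O(|\eta|^4).
\end{equation}
In the second formula the quadratic terms cancel, and the cubic term vanishes because $|F_y|\le1$.

Write $\bar g^{-1/2}\xi''=k_y\mathbf e$ with a unit vector $\mathbf e$. For small $U$ we have $0\le k_y\le(1+\kappa)R$. Choose an integer $k\ge0$ with $k\equiv n-1\bmod2$ and $|k-k_y|\le1$, and set
\[
P_y(z)=(z_0+i\,\mathbf e\cdot z')^k\,(z\cdot z)^{(n-1-k)/2}.
\]
On $\Sph^d$ this agrees with a polynomial of degree $k$ that is bounded by $1$. Lemma \ref{L:sphere} therefore gives
\begin{equation}\label{E:wave}
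\|P_y\circ F_y\|_{\rho^{n-1}}\le CR^Ce^{(1+\kappa)^2R^2/(4n)}.
\end{equation}

Near $y$, the function $P_y\circ F_y$ approximates the plane wave $e_{\xi''}$, and we next estimate their quotient. Let $\chi_y=\chi_1((\cdot-y)/\delta)$, $y\in\delta\mathbb Z^d$, be a partition of unity with a fixed $\chi_1\in\GG$. Consider the $O(\delta^{-d})$ points $y$ for which $\supp\chi_y$ meets $U$, and define
\[
\psi_y=\frac{\chi_y\,e_{\xi''}}{(b_n\circ r)(P_y\circ F_y)}.
\]
By \eqref{E:jets}, Lemma \ref{L:split} applies to $F=\chi_0F_y$ with $w=0.6H_\ell$. Let $z=F^\flat(y+\eta)+\zeta$, where $\eta\in\mathbb C^d$, $|\eta|\le C\delta$ and $|\zeta_i|\le1/n$. Note that $\delta\ll n^{-1/10}$ and $1/n\ll\delta^4$. Taylor's formula, Lemma \ref{L:split}(i) and \eqref{E:taylor} give
\[
z_0+i\,\mathbf e\cdot z'=1+i\,\mathbf e\cdot\bar g^{1/2}\eta+O(\delta^2),\qquad z\cdot z=1+O(\delta^4).
\]
Consequently
\[
P_y(z)=\exp\big(i\xi''\cdot\eta+O(R\delta^2+n\delta^4)\big)=\exp\big(i\xi''\cdot\eta+O(R^{3/5})\big).
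\]
Thus $e_{\xi''}/((b_n\circ r)P_y(F^\flat+\zeta))$ is holomorphic and bounded by $Me^{CR^{3/5}}$ on the complex ball of radius $C\delta$ about $y$. Since $\delta^{-18/7}\le R^{3/5}$, Lemmas \ref{L:Fourier}(iii) and \ref{L:split}(ii) give
\begin{equation}\label{E:mult}
\|\psi_y\|_{0.6H_\ell}\le CMe^{CR^{3/5}}.
\end{equation}

Now apply the induction hypothesis with $\eps=\kappa$ to the cutoff $r\chi\in\GG(U)$, and integrate it against the Fourier transform of $e_{\xi'}\psi_y$. As $(1+\kappa)/2\le0.6$, we get
\[
\|\chi e_{\xi'}\psi_y\|_\rho=\|r\chi e_{\xi'}\psi_y\|_{\Sigma^{(\ell)}}\le Ce^{(1+\kappa)H_\ell(\xi')/2}\,\|\psi_y\|_{0.6H_\ell}.
\]
By the definition of $\psi_y$, the following identity holds exactly on $D$:
\[
\chi e_\xi=\sum_y(b_n\circ r)\cdot(\chi e_{\xi'}\psi_y)\cdot(P_y\circ F_y).
\]
By \eqref{E:Mehler}, $\Sigma^{(\ell+1)}(x,\tilde x)\succeq b_n(r(x))b_n(r(\tilde x))\cdot\rho(x,\tilde x)\cdot\rho(x,\tilde x)^{n-1}$. The product inequality for RKHS norms, together with \eqref{E:wave}, \eqref{E:mult} and \eqref{E:balance}, yields
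\begin{align*}
\|\chi e_\xi\|_{\Sigma^{(\ell+1)}}
&\le CR^C\exp\Big(\frac{1+\kappa}2H_\ell(\xi')+(1+\kappa)^2\Big(\frac{\tau\sqrt n}{r_*}+\frac{R^2}{4n}\Big)+CR^{3/5}\Big)\\
&\le C\exp\Big(\frac{(1+\kappa)^3}2H_{\ell+1}(\xi)\Big).
\end{align*}
The last step uses $R^{2/3}\le C(1+h_\ell(\xi''))$ and $3/5<2/3$. Taking $\kappa$ small completes the induction and the proof. \qed

\subsection{Proof of Theorem \ref{T:Weyl}}
The upper bound comes from the following local statement, which is also used for Theorem \ref{T:matrix}.

\begin{lemma}\label{L:codim}
Let $E\subset\ol\Omega$ be compact and $\eps'>0$. For all large $t$ there is a closed subspace of $\HH$, of codimension at most $(v(E)+\eps')t^{3d/2}$, on which $\max_{|\alpha|\le m}\sup_E|\partial^\alpha u|^2\le e^{-t}\|u\|_\HH^2$.
\end{lemma}

\begin{proof}
Fix a small $\eps$. Cover $E$ by finitely many balls from Theorem \ref{T:RKHS}, on each of which $v$ varies by at most $\eps$. Take a grid so fine that, for each of its cubes $Q$ meeting $E$, the concentric cube $Q^+$ enlarged by the factor $1+\eps$ lies in one of these balls. Let $x_Q$ be the center of that ball, and let $\chi_Q\in\GG$ be supported in the interior of $Q^+$ and equal to $1$ near $Q$.

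Expand $\chi_Qu$ in a Fourier series on $Q^+$. Require its coefficients to vanish at all lattice frequencies $\xi$ with $(1-2\eps)H_L(x_Q,\xi)\le t$. By homogeneity of $H_L$, the total number of conditions is
\[
(1+o(1))\Big(\frac t{1-2\eps}\Big)^{3d/2}\sum_Q|Q^+|\,v(x_Q).
\]
This is at most $(v(E)+\eps')t^{3d/2}$ if $\eps$ and the mesh size are small. By \eqref{E:upper}, the remaining part of the series and its derivatives up to order $m$ are bounded by
\[
C\|u\|_\HH\sum_{(1-2\eps)H_L(x_Q,\xi)>t}(1+|\xi|)^me^{-(1-\eps)H_L(x_Q,\xi)/2}=o(e^{-t/2})\,\|u\|_\HH.\qedhere
\]
\end{proof}

With $E=\ol\Omega$, the lemma controls the interior and boundary terms of $\|\mathcal Su\|^2$ at once. Hence $\NN(Ce^{-t})\le(V+\eps')t^{3d/2}$ for large $t$.

For the lower bound fix $\eps>0$. For $x_*\in\Omega$ the polynomial $a(x_*,\cdot)$ is nonzero. So there is $\beta>0$ such that the open cone $\{|a(x_*,\xi)|>\beta|\xi|^m\}$ contains a fraction at least $1-\eps$ of the volume of $\{H_L(x_*,\cdot)<1\}$. Take a ball in $\Omega$ about $x_*$ on which \eqref{E:lower} holds, $v$ varies by at most $\eps$, and $\sum_{|\alpha|=m}|a_{0,\alpha}-a_{0,\alpha}(x_*)|\le\beta/2$ with each summand replaced by its supremum over the ball.

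Choose finitely many disjoint closed cubes $Q$, each inside such a ball with center $x_Q$, so that $\sum_Q|Q|v(x_Q)\ge V-C\eps$. Choose cutoffs $\chi_Q\in\GG$, equal to $1$ near $Q$, with disjoint supports inside these balls. Consider
\[
u=\sum_Q\chi_Q\sum_\xi c_{Q,\xi}\,e_\xi.
\]
Here $\xi$ runs over the frequencies of the Fourier basis of $Q$ that lie in the cone of $x_Q$ and satisfy $|\xi|\ge C_1$ and $(1+2\eps)H_L(x_Q,\xi)<t$. For large $t$ there are at least $(V-C\eps)t^{3d/2}$ coefficients.

If $C_1$ is large, Parseval's identity on $Q$ gives
\[
\|\AA_0u\|_{L^2(Q)}\ge\Big(\beta-\frac\beta2-\frac C{C_1}\Big)|Q|^{1/2}\Big(\sum_\xi|\xi|^{2m}|c_{Q,\xi}|^2\Big)^{1/2}\ge c\Big(\sum_\xi|c_{Q,\xi}|^2\Big)^{1/2}.
\]
By \eqref{E:lower} and the Cauchy--Schwarz inequality,
\[
\|u\|_\HH^2\le Ct^{3d/2}e^{\frac{1+\eps}{1+2\eps}t}\sum|c_{Q,\xi}|^2=o(e^t)\sum|c_{Q,\xi}|^2.
\]
Hence $\NN(e^{-t})\ge(V-C\eps)t^{3d/2}$ for large $t$. Letting $\eps,\eps'\to0$ proves the theorem. \qed

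\subsection{Proof of Theorem \ref{T:RePU}}\label{S:proofRePU}
Put $\beta=s+(d-1)/2$.

\medskip\noindent\underline{Step 1. The singularity on the diagonal.}
Let $k_s(\rho)=\E[(Z)_+^s(Z')_+^s]$, where $Z,Z'$ are standard Gaussians with correlation $\rho=\cos\vartheta$. This arc-cosine kernel is a smooth function of $\vartheta$ \cite{Cho}. From $k_0=(\pi-\vartheta)/(2\pi)$ and $k_s'(\rho)=s^2k_{s-1}(\rho)$ we get
\begin{equation}\label{E:arccos}
k_s(\rho)=E_s(\rho)+\frac{(-1)^{s+1}(s!)^2}{2\pi(2s+1)!!}\,\vartheta^{2s+1}+O(\vartheta^{2s+3}),
\end{equation}
with $E_s$ analytic at $\rho=1$. The recursion \eqref{E:rec} becomes
\[
\Sigma^{(\ell+1)}=\gamma^2+(r_\ell(x)r_\ell(y))^sk_s(\rho_\ell),\qquad
\dot\Sigma^{(\ell+1)}=s^2(r_\ell(x)r_\ell(y))^{s-1}k_{s-1}(\rho_\ell).
\]

We have $|\rho_\ell(x,y)|<1$ for $x\ne y$. This is clear for $\ell=1$. If $f_{\ell+1}(x)=tf_{\ell+1}(y)$ almost surely, then the bias forces $t=1$, and so $\sigma(f_\ell(x))=\sigma(f_\ell(y))$ almost surely. That is impossible for a nondegenerate Gaussian pair.

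Call a kernel $K$ \emph{polar smooth} if $K(x,x+t\theta)$ is smooth in $(x,t,\theta)\in\R^d\times[0,\infty)\times\Sph^{d-1}$. Its Taylor series in $t$ is then an expansion in terms homogeneous in $z=t\theta$. Suppose that $\Sigma^{(\ell)}$ is polar smooth and that its terms of degree at most $2s$ are polynomials in $z$, as holds for $\ell=1$. Since $g_\ell$ is positive definite, $(1-\rho_\ell)/t^2$ is smooth and positive. Therefore $\vartheta=2\arcsin\sqrt{(1-\rho_\ell)/2}$ is polar smooth, and $\vartheta=(z^\top g_\ell z)^{1/2}/r_\ell+O(t^2)$.

By \eqref{E:arccos}, $\Sigma^{(\ell+1)}$ inherits the two properties of $\Sigma^{(\ell)}$. Also $\dot\Sigma^{(\ell+1)}$ is polar smooth, and modulo polynomials its expansion begins with
\[
\frac{(-1)^s(s!)^2}{2\pi(2s-1)!!\,r_\ell(x)}\,(z^\top g_\ell(x)z)^{s-1/2}.
\]
By \eqref{E:rec}, $\Theta^{(L)}$ is polar smooth. Its first nonpolynomial term is the sum over $\ell$ of these terms, multiplied by $\Theta^{(\ell)}(x,x)\prod_{i=\ell+2}^L\dot\Sigma^{(i)}(x,x)$.

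A kernel with such an expansion defines a classical pseudodifferential operator \cite[Chapter 7, Section 2]{Taylor}. A term of degree $k$ contributes its Fourier transform, of degree $-d-k$, to the symbol, and polynomial terms contribute nothing. For $\xi\ne0$,
\[
\int|z|^{2s-1}e^{-i\xi\cdot z}\d z=2^{2s-1+d}\pi^{d/2}\frac{\Gamma(\beta)}{\Gamma(\frac12-s)}|\xi|^{-2\beta},\qquad
\Gamma(\tfrac12-s)=\frac{(-2)^s\sqrt\pi}{(2s-1)!!}.
\]
So the operator with kernel $\Theta^{(L)}$ has order $-2\beta$ and the principal symbol \eqref{E:p}.

\medskip\noindent\underline{Step 2. The RKHS.}
By Step 1, $\iint\Theta^{(L)}(x,y)\phi(x)\ol{\phi(y)}\d x\d y\le C\|\phi\|_{H^{-\beta}}^2$ for $\phi\in C_c^\infty(D)$. By duality, $\HH$ embeds continuously in $H^\beta(D)$.

Conversely, $\Theta^{(1)}\succeq\gamma^2$ and $\dot\Sigma^{(\ell+1)}(x,y)\succeq\E[\sigma'(f_\ell(x))]\,\E[\sigma'(f_\ell(y))]$. Hence $\Theta^{(L)}(x,y)\succeq\phi(x)\phi(y)k_{s-1}(\bar x\cdot\bar y)$ for a smooth positive function $\phi$, where $\bar x=(x,\gamma)/r_1(x)$. On $\Sph^d$, the eigenvalue of $k_{s-1}$ in each degree $k\equiv s\bmod2$ is comparable to $(1+k)^{-2\beta}$ \cite[Appendix D]{Bach}. So its RKHS contains all functions in $H^\beta(\Sph^d)$ with the parity of $s$. The map $x\mapsto\bar x$ sends $\ol D$ diffeomorphically into an open hemisphere, so every function in $H^\beta(D)$ has a bounded extension with that parity. This proves (i).

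\medskip\noindent\underline{Step 3. The Weyl law.}
We use the following theorem of Birman and Solomyak \cite{BS77}. If a nonnegative classical pseudodifferential operator on $\R^d$ has a compactly supported kernel, order $-\mu<0$ and principal symbol $p$, then its counting function satisfies $\lambda^{d/\mu}\NN(\lambda)\to(2\pi)^{-d}|\{p>1\}|$ as $\lambda\to0$. If $J=0$ and the coefficients of $\AA_0$ lie in $C_c^\infty(\Omega)$, then this theorem and Step 1 give the formula in (ii), with $\mu=d+\nu$ and $p=a^2p_L$.

We pass to the general case by piecewise polynomial approximation, as in \cite{BS67}. Apply a bounded extension operator to $u\in H^\beta(D)$. If $u$ is orthogonal on a cube $Q$ of side $\delta\le1$ to all polynomials of degree less than $\beta$, then the Bramble--Hilbert lemma gives
\begin{equation}\label{E:BH}
\sup_Q|\partial^\alpha u|^2\le C\delta^{2(s-|\alpha|)-1}|u|_{H^\beta(Q)}^2,\qquad|\alpha|\le m.
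\end{equation}
The squared seminorms over disjoint cubes sum to at most $C\|u\|_\HH^2$.

Imposing this orthogonality on the $O(\delta^{1-d})$ grid cubes that meet $\partial\Omega$ shows that the boundary part of $\mathcal S$ has squared singular values $O(n^{-1-\nu/(d-1)})=o(n^{-1-\nu/d})$. For $d=1$ that part has finite rank. In the same way, consider an interior operator of order at most $m$ whose coefficients are bounded by $b$ and supported in a compact set $E$. Its singular values satisfy $\limsup n^{1+\nu/d}s_n^2\le Cb^2|E|^{1+\nu/d}$.

Now write $\AA_0$ as the sum of three operators: one with coefficients in $C_c^\infty(\Omega)$, one with coefficients bounded by $\eps$, and one with uniformly bounded coefficients supported within distance $\eps$ of $\partial\Omega$. As $\eps\to0$, the constant $W$ of the first operator tends to that of $\AA_0$ by dominated convergence. Part (ii) follows from Ky Fan's inequality $s_{i+k-1}(S+S')\le s_i(S)+s_k(S')$. \qed

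\section{Proofs in Section \ref{S:Matrix}}

For $\mathbf c\in\mathbb C^N$ put $\mu_{\mathbf c}(u)=\sum_ic_i\AA_{j(i)}u(x_i)$. Then $\mathbf c^*\Theta(X)\mathbf c=\|\mu_{\mathbf c}\|_{\HH^*}^2$. The next lemma adapts the Ingham-type argument of Narcowich and Ward \cite{NW} to derivatives.

\begin{lemma}\label{L:Ingham}
There are $c>0$ and $C_1\ge1$, independent of $X$, such that with $\Lambda=C_1/q$,
\[
\int_{|\xi|\le\Lambda}|\mu_{\mathbf c}(e_\xi)|^2\d\xi\ge c\Lambda^d\sum_i\Lambda^{2m_{j(i)}}|c_i|^2.
\]
\end{lemma}

\begin{proof}
Let $0\le\phi\le1$ be smooth, nonzero and supported in the unit ball. Put $b_{i\alpha}=c_i\,a_{j(i),\alpha}(x_i)(\sqrt{-1}\,\Lambda)^{|\alpha|}$ for $|\alpha|\le m$, with absent coefficients set to zero. The integral is at least
\[
\Lambda^d\sum_{i,k,\alpha,\alpha'}b_{i\alpha}\ol{b_{k\alpha'}}\int\phi(\zeta)\,\zeta^{\alpha+\alpha'}e_{\Lambda\zeta}(x_i-x_k)\d\zeta.
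\]
The blocks with $i=k$ all equal one positive definite matrix. The other blocks are $O((\Lambda|x_i-x_k|)^{-d-1})$. By the separation, their row sums are $O(C_1^{-d-1})$. For large $C_1$ the form is therefore at least $c\Lambda^d\sum|b_{i\alpha}|^2$, and \eqref{E:nondeg} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:matrix}}
(i) By \eqref{E:lower} and a finite partition of unity, $e_\xi$ agrees near $\ol\Omega$ with an element of $\HH$ of norm at most $Ce^{C|\xi|^{2/3}}$. Thus $|\mu_{\mathbf c}(e_\xi)|^2\le Ce^{C|\xi|^{2/3}}\mathbf c^*\Theta(X)\mathbf c$. Now apply Lemma \ref{L:Ingham}.

(ii) We count dimensions locally, in the spirit of Landau's density theorem \cite{Landau}. Let $E_0\subset\ol\Omega$ be compact, let $0<\eps<\varpi(E_0)$, and put $E=\{x\in\ol\Omega:\operatorname{dist}(x,E_0)\le\eps\}$. By weak convergence, $E$ contains more than $(\varpi(E_0)-\eps)N$ points of $X_N$ for large $N$. Define $t$ by
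\[
(v(E)+\eps)t^{3d/2}=(\varpi(E_0)-\eps)N.
\]
These points outnumber the codimension of the subspace in Lemma \ref{L:codim}. So there is $\mathbf c\ne0$, supported on them, such that $\mu_{\mathbf c}$ vanishes on the orthogonal complement of that subspace. Then $\|\mu_{\mathbf c}\|_{\HH^*}^2\le CNe^{-t}|\mathbf c|^2$, and hence $\lambda_{\min}\le CNe^{-t}$. Letting $N\to\infty$ and then $\eps\to0$ bounds the lower limit from below by $(\varpi(E_0)/v(E_0))^{2/(3d)}$. By inner regularity, the supremum over $E_0$ is the asserted quantity.

(iii) For a probability measure $\varpi$ on $\ol\Omega$, the norm in (ii) is at least $1/V$, with equality only for $\varpi=V^{-1}v\d x$. Probability measures on $\ol\Omega$ form a weakly compact set. So (ii) gives both the upper bound on $\sup_X\lambda_{\min}$ and the statement on the limiting density.

It remains to construct good points. Let $X_B$ be the prescribed boundary set, possibly empty. It has $N_B=O(q_N^{-d})=o(N)$ points, and we put $N'=N-N_B$. Let $\Theta_0$ be the kernel of the subspace of $\HH$ on which the functionals of $X_B$ vanish. Let $\phi_1,\dots,\phi_{N'}\in C(\ol\Omega)$ be the leading orthonormal eigenfunctions of $\Theta_0(x^{\AA_0},y^{\AA_0})$ on $L^2(\Omega)$. By interlacing, their eigenvalues are at least $\lambda_N^\circ$, the $N$th eigenvalue of the problem with $J=0$. Hence
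\[
\Theta_0(x^{\AA_0},y^{\AA_0})\succeq\lambda_N^\circ\sum_{k=1}^{N'}\phi_k(x)\phi_k(y).
\]

Choose $X_I=\{x_1,\dots,x_{N'}\}\subset\Omega$ so that $|\det[\phi_k(x_i)]|$ is at least half of its supremum, as for Fekete points. By Cramer's rule, the associated Lagrange functions are bounded by $2$. So every $\phi$ in the span of the $\phi_k$ satisfies $\|\phi\|_{L^2(\Omega)}^2\le4N|\Omega|\sum_i|\phi(x_i)|^2$. This bounds the smallest singular value of the square matrix $[\phi_k(x_i)]$, and gives
\[
\lambda_{\min}(\Theta_0(X_I))\ge\frac{\lambda_N^\circ}{4N|\Omega|}.
\]
For $X=X_B\cup X_I$, the matrix $\Theta_0(X_I)$ is the Schur complement of $\Theta(X_B)$ in $\Theta(X)$. The entries of $\Theta(X)$ are bounded, so block inversion yields
\[
\|\Theta(X)^{-1}\|\le\|\Theta(X_B)^{-1}\|+\big(1+CN\|\Theta(X_B)^{-1}\|\big)^2\,\frac{4N|\Omega|}{\lambda_N^\circ}.
\]
By (i), $\|\Theta(X_B)^{-1}\|\le\exp(o(N^{2/(3d)}))$. By Theorem \ref{T:Weyl}, $\log(1/\lambda_N^\circ)\sim(N/V)^{2/(3d)}$. This proves (iii). \qed

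\subsection{Proof of Corollary \ref{C:RePU}}
Let $\beta=s+(d-1)/2$. By Theorem \ref{T:RePU}(i) and Lemma \ref{L:Ingham},
\[
\mathbf c^*\Theta(X)\mathbf c\ge c\int\frac{|\mu_{\mathbf c}(e_\xi)|^2}{(1+|\xi|^2)^\beta}\d\xi\ge c\sum_i\Lambda^{d-2\beta+2m_{j(i)}}|c_i|^2.
\]
Since $d-2\beta=1-2s$ and $\Lambda=C_1/q$, this is the stated lower bound.

For the upper bound we may assume that $q$ is small. Fix $j$, and let $d'\in\{d,d-1\}$ be the dimension of $\Gamma_j$. The set $\Gamma_j$ meets $O((Kq)^{-d'})$ grid cubes of side $Kq$. By quasi-uniformity, one of them contains at least $cK^{d'}$ points marked by $\AA_j$. For a large constant $K$, this number exceeds the dimension of the space of polynomials of degree less than $\beta$. So there is $\mathbf c\ne0$, supported on these points, such that $\mu_{\mathbf c}$ annihilates those polynomials. By \eqref{E:BH}, $\mathbf c^*\Theta(X)\mathbf c\le Cq^{2(s-m_j)-1}|\mathbf c|^2$. Choosing $j$ with the least $m_j$ completes the proof. \qed

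\end{document}
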